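# A Short Proof of the Computational Lower Bound for Sparse Single Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Yang and Wang proved that detecting a sparse single index model with polynomially many statistical queries can require a much stronger signal than detecting it from the raw sample. We give a short, self-contained proof of their theorem. One application of the Cauchy–Schwarz inequality bounds a high moment of the amount by which a random signal shifts the mean of a query. The only inputs are a one-dimensional Gaussian integral and the moment generating function of a binomial variable. The argument treats both regimes of the theorem at once and improves its rate by logarithmic factors. On the family of hard instances, the improved rate is sharp up to a constant.

## 1 Introduction

In a single index model, a response $Y$ depends on a Gaussian covariate $X\in\mathbb R^d$ only through $X^\top\beta^*$. Suppose that $\beta^*$ has $s$ nonzero entries. If $Y$ is correlated with $X^\top\beta^*$, efficient methods detect the signal from about $s\log d$ observations. For symmetric links, as in phase retrieval, the known efficient methods need about $s^2\log d$.

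Wang, Yang and Wang [14] explain this contrast by mixing the two kinds of link with weights $\alpha$ and $1-\alpha$. Their main result [14, Theorem 3.2 and (3.3)] concerns sample size $n$ and sparsity $s=o(d^{1/2-\delta})$. It states that tests based on polynomially many statistical queries are asymptotically powerless when the signal-to-noise ratio satisfies

$$\gamma_n=o\bigg(\Big\{\sqrt{\frac{s^2}{n}}\wedge\frac{s}{\alpha^2n}\Big\}\vee\gamma_n^*\bigg),\qquad\text{where}\quad \gamma_n^*=\sqrt{\frac{s\log d}{n}}\wedge\frac{s\log d}{\alpha^2n}.\tag{1.1}$$

Their proof handles the two terms of the maximum separately. For the first, it counts the alternatives that one query can detect, by sorting sparse vectors into overlap shells and invoking two results of [15]. For the second, it passes through an information-theoretic lower bound. This raises two questions. (i) Can the counting be avoided? (ii) Do the two terms have a common explanation?

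The answer to both is yes. To control $N$ queries, it suffices to bound a moment of order $\log N$ of the shift in each query's mean. The tolerance of the oracle also grows with $\log N$. Comparing the two gives the single rate

$$\gamma_n^\sharp=\sqrt{\frac{s^2\log d}{n}}\wedge\frac{s\log d}{\alpha^2n},\tag{1.2}$$

which dominates both terms in (1.1).

**Main Contribution.** We prove the lower bound for $\gamma_n=o(\gamma_n^\sharp)$, with the same links and oracle model as [14]. The whole proof is §B.2 together with the two short calculations in §C. It uses no statistical dimension, packing, shell decomposition or determinant, and it imports no lower bound theorem. It also drops the small-signal hypothesis of [14, Lemma B.1]. The other parts of the appendix are complements.

**Related Work.** The statistical query model is due to Kearns [11], and the version used here comes from [8, 15]. The symmetric case $\alpha=0$ is treated in [8].

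The most direct existing route to bounds of this type constructs a packing of sparse vectors and applies the statistical dimension theorem of Feldman et al. [9]. See [7] and, for sparse single index models, [5]. Chen et al. [4] reach symmetric mixed sparse regression through an equivalence with a Franz–Parisi criterion. These results concern oracles without a capacity term and are not stated with the logarithmic precision of (1.1). Low-degree bounds [1] and reductions [2, 13] address other notions of hardness.

The closest work in method is that of Brennan et al. [3]. They relate moments of the inner product of likelihood ratios to tests on several samples by Cauchy–Schwarz, use those moments to bound the statistical dimension, and then appeal to [9]. We borrow the first of these ideas and apply it to the query itself, which makes the other two steps unnecessary. High moments of a query's shift also appear in [12] and [6], where they are estimated by hypercontractivity and Hermite expansions.

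The oracle that answers with null expectations is standard, as is the comparison of null and alternative variances [9]. So are the block prior and the second moment method [10]. Formula (C.2) is [14, (C.10)], which we rederive. What we add is the direct combination of these tools, with the order of the moment matched to the tolerance.

## 2 Background

This section recalls the testing problem and the oracle model of [14]. The parameters $d,s,\alpha$ may depend on $n$, and $1/0=\infty$.

### 2.1 Statistical Model

Let $X\sim N(0,I_d)$ and $\epsilon\sim N(0,\sigma^2)$ be independent, and put $U=X^\top\beta^*$. The response is $Y=f_1(U)+\epsilon$ with probability $\alpha\in[0,1]$, and $Y=f_2(U)+\epsilon$ otherwise. For a transformation $\psi$, the links satisfy

$$\mathsf{Cov}(f_1(U),U)=\|\beta^*\|_2^2,\qquad \mathsf{Cov}(f_2(U),U)=0,\qquad \mathsf{Cov}\big(\psi(f_i(U)+\epsilon),U^2\big)\ge\|\beta^*\|_2^4\quad(i=1,2).\tag{2.1}$$

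Given $\gamma_n>0$, the task is to test

$$\mathcal G_0=\{(\beta^*,\sigma):\beta^*=0\}\quad\text{against}\quad \mathcal G_1=\{(\beta^*,\sigma):\|\beta^*\|_0=s,\ \|\beta^*\|_2^2/\sigma^2\ge\gamma_n\}.$$

The minimax risk over tests $\phi$ based on $n$ independent copies of $Z=(Y,X)$ is

$$R_n^*=\inf_\phi\sup_{f_1,f_2,\psi}\Big\{\sup_{\theta\in\mathcal G_0}\mathbb P_\theta(\phi=1)+\sup_{\theta\in\mathcal G_1}\mathbb P_\theta(\phi=0)\Big\}.\tag{2.2}$$

**The hard instances.** As in [14], take $\psi(y)=y^2$, $f_1(u)=u$, and $f_2(u)=\pm u$ with an independent fair sign. (The model of [14] admits this random link, and §D shows that a deterministic one works too.) Condition (2.1) holds, its last covariance being $2\|\beta^*\|_2^4$.

Let $\mathbb P_0=N(0,I_{d+1})$ be the null law with unit noise variance. For $v\in\{0,1\}^d$ with $s$ ones, let $\mathbb P_v$ be the law of $Z$ when

$$Y=\omega\rho\,X^\top v+\epsilon,\qquad \sigma^2=\frac1{1+\gamma_n},\qquad\rho^2=\frac{\sigma^2\gamma_n}{s},\tag{2.3}$$

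where $\omega$ is an independent sign with mean $\alpha$. Then $(\rho v,\sigma)\in\mathcal G_1$ and $\|\rho v\|_2^2=1-\sigma^2$. Rescaling $Y$ gives any other normalization of $\|\beta^*\|_2$. We write $\mathbb E_0$ and $\mathbb E_v$ for expectations under these laws.

### 2.2 Oracle Computational Model

**Definition 2.1** (Statistical query model). An algorithm $\mathscr A\in\mathcal A(T)$ adaptively asks at most $T$ queries from a space $\mathcal Q_{\mathscr A}$ of functions $q:\mathbb R^{d+1}\to[-M,M]$. Let $\eta\ge0$ be the capacity of the query space, let $\xi\in[0,1)$, and put $\lambda=\eta+\log(1/\xi)$. An oracle is *admissible* if, under each data law $\mathbb P$, with probability at least $1-2\xi$ its answer to every $q\in\mathcal Q_{\mathscr A}$ differs from $\mathbb E_{\mathbb P}q$ by at most

$$\tau_q(\mathbb P)=\frac{\lambda M}{n}\vee\sqrt{\frac{2\lambda\{M^2-(\mathbb E_{\mathbb P}q)^2\}}{n}}.\tag{2.4}$$

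The computational minimax risk $\bar R_n^*(\mathscr A,r)$ is (2.2) for tests that see only the run of $\mathscr A$ with the oracle $r$. Probabilities of such runs are written $\bar{\mathbb P}$. We allow randomized algorithms.

A run contains at most $N=T\wedge|\mathcal Q_{\mathscr A}|$ distinct queries, and we take $N\ge1$. For a countable query space the capacity is by definition the logarithm of its size, so

$$\eta\ge\log N.\tag{2.5}$$

Other capacities are discussed after Theorem 3.2. If $\xi=0$ or $\xi\ge1/2$, an oracle that ignores the data is admissible and the lower bound is trivial. We therefore assume $0<\xi<1/2$.

## 3 Main Results

We state the lower bounds first, and then their consequences for the phase transition and for estimation. Throughout, $1\le s=o(d^{1/2-\delta})$ for a constant $\delta>0$. In particular, $d\to\infty$.

### 3.1 Lower Bounds

The information-theoretic benchmark is [14, Proposition 3.1]. It is a by-product of our two lemmas, and the proof of Theorem 3.2 does not use it.

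**Proposition 3.1.** If $\gamma_n=o(\gamma_n^*)$, then $\liminf_{n\to\infty} R_n^*\ge1$.

*Proof.* Given in §B.1. $\square$

**Theorem 3.2.** Let $\mu>0$ be a constant and let $\mathscr A\in\mathcal A(d^\mu)$. Suppose that either

(i) the capacity satisfies (2.5) and $\gamma_n=o(\gamma_n^\sharp)$, or

(ii) the capacity is arbitrary and $\gamma_n=o\big(\sqrt{s^2/n}\wedge s/(\alpha^2n)\big)$.

Then some admissible oracle $r$ satisfies $\liminf_{n\to\infty}\bar R_n^*(\mathscr A,r)\ge1$.

*Proof.* Given in §B.2. $\square$

Condition (1.1) implies $\gamma_n=o(\gamma_n^\sharp)$, so case (i) contains [14, Theorem 3.2].

For uncountable query spaces, [14] leaves the choice of $\eta$ open. The proof there relies on two properties of that choice. One is $\eta\ge\log T$, which is implicit in [14, (C.42)]. The other, used for the term $\gamma_n^*$, is that an admissible oracle can be computed from the sample. Either property alone suffices here. The first gives case (i). Given only the second, split the indices $n$ according to which term of the maximum in (1.1) is larger, and apply case (ii) to one part and Proposition 3.1 to the other.

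### 3.2 Phase Transition

The ratio $\gamma_n^\sharp/\gamma_n^*$ measures the price of a polynomial query budget. It has three regimes.

1. For $\alpha\le(\log d/n)^{1/4}$, the ratio is $\sqrt s$.
2. For $(\log d/n)^{1/4}\le\alpha\le(s\log d/n)^{1/4}$, it is $\alpha^{-2}\sqrt{s\log d/n}$.
3. For $\alpha\ge(s\log d/n)^{1/4}$, it is $1$.

The rate $\gamma_n^\sharp$ agrees with the upper bound in [14, Theorem A.3] up to powers of $\log n$. On the instances (2.3) with $\gamma_n\le1$, it is sharp up to a constant, as §A shows.

### 3.3 Implication for Parameter Estimation

The same oracle defeats estimation, which gives the following counterpart of [14, Theorem 3.3].

**Theorem 3.3.** Under the hypotheses of Theorem 3.2, let $\widehat\beta$ be an estimator computed by $\mathscr A$. There are an admissible oracle and parameters with $\|\beta^*\|_0=s$ and $\|\beta^*\|_2^2/\sigma^2=\gamma_n$ for which

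$$\bar{\mathbb P}\big(\|\widehat\beta-\beta^*\|_2\ge\|\beta^*\|_2/\sqrt2\big)\to1.$$

*Proof.* Given in §B.3. $\square$

In case (i), the condition on the signal reads $n=o\big(s^2\log d/\gamma_n^2\wedge s\log d/(\alpha^2\gamma_n)\big)$.

## A Upper Bounds

The following test is a variant of the coordinatewise test of [14] that needs no truncation.

**Proposition A.1.** Let $M=1$, $\eta=\log d$, $\xi=1/d$, and $240\gamma_n^\sharp\le\gamma_n\le1$. With any admissible oracle, $d$ queries suffice to test $\mathbb P_0$ against the laws $\mathbb P_v$ in (2.3) with risk at most $4/d$.

*Proof.* Ask $q_j=\cos(Y-X_j)$ for $j\in[d]$. The hypothesis forces $\log d\le n$, so every tolerance is at most $\tau=2\sqrt{\log d/n}$. We have $\mathbb E_0q_j=e^{-1}$. If $v_j=1$, then under $\mathbb P_v$ and given $\omega$ we have $Y-X_j\sim N(0,2-2\omega\rho)$. Hence

$$\mathbb E_vq_j-e^{-1}=e^{-1}(\cosh\rho+\alpha\sinh\rho-1)\ge e^{-1}(\rho^2/2+\alpha\rho)>2\tau,$$

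where the last step uses $\rho^2\ge\gamma_n/(2s)$ and $240>32e^2>16e$. Reject when some answer exceeds $e^{-1}+\tau$. Each type of error then has probability at most $2\xi$. $\square$

## B Proof of Main Results

Fix $s$ disjoint blocks of $m=\lfloor d/s\rfloor$ coordinates. Let $\pi$ be the law of the vector $v\in\{0,1\}^d$ obtained by choosing one coordinate from each block, uniformly and independently. For independent $v,v'\sim\pi$, the overlap $J=\langle v,v'\rangle$ is $\mathrm{Binomial}(s,1/m)$. Set

$$L_v=\frac{\mathrm d\mathbb P_v}{\mathrm d\mathbb P_0},\qquad K(v,v')=\mathbb E_0[(L_v-1)(L_{v'}-1)],$$

$$a=\frac{\gamma_n}{s},\qquad b=\alpha^2a+a^2,\qquad\ell=\log\frac d{s^2}.$$

We take $n$ large enough that $\ell\ge2\delta\log d>0$. The next two lemmas are proved in §C.

**Lemma B.1.** Each $L_v$ lies in $L^2(\mathbb P_0)$, and $0\le K(v,v')\le\alpha^2aJ+a^2J^2\le bJ^2$.

**Lemma B.2.** We have $\mathbb E_\pi e^{\ell J}\le e$, and $\mathbb E_\pi J^k\le(k/\ell)^k$ for every integer $k\ge1$.

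### B.1 Proof of Proposition 3.1

Put $c=n(\alpha^2a+sa^2)/\ell$, which is $o(1)$ by hypothesis. Since $J\le s$, Lemma B.1 gives $nK\le c\ell J$. Once $c\le1$, Jensen's inequality and Lemma B.2 yield

$$1+\chi^2\big(\mathbb E_\pi\mathbb P_v^n\,\|\,\mathbb P_0^n\big)=\mathbb E_\pi(1+K)^n\le\mathbb E_\pi e^{c\ell J}\le e^c.$$

Total variation is at most $\frac12\sqrt{\chi^2}$, so $R_n^*\ge1-\frac12\sqrt{e^c-1}\to1$. $\square$

### B.2 Proof of Theorem 3.2

Let $p=\lfloor\log_2(2N)\rfloor$, so that $p\ge1$ and $N\le2^p\le2N$.

**Step 1: a random signal barely moves a query.** Fix a query $q$. Put $h=q-\mathbb E_0q$ and $V=\mathbb E_0h^2$, and let

$$\Delta(v)=\mathbb E_vq-\mathbb E_0q=\mathbb E_0[h\cdot(L_v-1)].$$

Take independent $Z_1,\dots,Z_{2p}\sim\mathbb P_0$. By the Cauchy–Schwarz inequality,

$$\mathbb E_\pi\Delta(v)^{2p}=\mathbb E_0\bigg[\prod_{i=1}^{2p}h(Z_i)\cdot\mathbb E_\pi\prod_{i=1}^{2p}\big(L_v(Z_i)-1\big)\bigg]\le V^p\big(\mathbb E_\pi K(v,v')^{2p}\big)^{1/2}.\tag{B.1}$$

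Indeed, the first factor in the brackets has second moment $V^{2p}$. The second has second moment $\mathbb E_\pi K(v,v')^{2p}$, as one sees by writing its square as an average over independent $v,v'$.

By Lemmas B.1 and B.2, $\mathbb E_\pi K^{2p}\le b^{2p}(4p/\ell)^{4p}$. So (B.1) is at most $(16Vbp^2/\ell^2)^p$, and Markov's inequality gives

$$\pi\Big(\Delta(v)^2>\frac{\lambda V}{4n}\Big)\le w^p,\qquad\text{where}\quad w=\frac{64\,nb\,p^2}{\lambda\ell^2}.\tag{B.2}$$

If $V=0$, then $\Delta\equiv0$ and (B.2) still holds.

**Step 2: a small move is within tolerance.** Suppose that $\Delta^2\le\lambda V/(4n)$, and write $\tau=\tau_q(\mathbb P_v)>0$. Since

$$V\le M^2-(\mathbb E_0q)^2\le M^2-(\mathbb E_vq)^2+2M|\Delta|,$$

the definition (2.4) gives $\Delta^2\le\tau^2/8+\tau|\Delta|/2$. This forces $|\Delta|<\tau$.

**Step 3: the oracle.** Under a data law $\mathbb P$, let $r$ answer $\mathbb E_0q$ if this is within $\tau_q(\mathbb P)$ of $\mathbb E_{\mathbb P}q$, and answer $\mathbb E_{\mathbb P}q$ otherwise. This oracle is admissible.

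Fix the internal randomness of $\mathscr A$. Its run under $\mathbb P_0$ contains at most $N$ distinct queries, none of which depends on $v$. By Steps 1 and 2, outside a set of $v$ of $\pi$-probability at most $Nw^p\le(2w)^p$, each of these queries also receives the answer $\mathbb E_0q$ under $\mathbb P_v$. The runs under $\mathbb P_v$ and $\mathbb P_0$ then coincide, by induction on the rounds. Averaging over the internal randomness, every test $\phi$ satisfies

$$\bar{\mathbb P}_0(\phi=1)+\mathbb E_\pi\bar{\mathbb P}_v(\phi=0)\ge1-(2w)^p.\tag{B.3}$$

Hence $\bar R_n^*(\mathscr A,r)\ge1-(2w)^p$.

It remains to check that $w\to0$. We have $p=O(\log d)=O(\ell)$ and $nb=n\alpha^2\gamma_n/s+n\gamma_n^2/s^2$.

- In case (i), $nb=o(\log d)$ and $\lambda\ge\log(2N)\ge p\log2$. Thus $w=O(nb/\ell)=o(1)$.
- In case (ii), $nb=o(1)$ and $\lambda\ge\log2$. Thus $w=O(nb)=o(1)$. $\square$

### B.3 Proof of Theorem 3.3

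Use the oracle of Step 3. Fix the internal randomness, and let $\widehat\beta_0$ be the output under $\mathbb P_0$. Let $B$ be the set of $v$ with $\|\widehat\beta_0-\rho v\|_2<\rho\sqrt{s/2}$.

Any $v,v'\in B$ satisfy $2s-2J=\|v-v'\|_2^2<2s$, so $J\ge1$. Therefore $\pi(B)^2\le\mathbb E_\pi J=s/m$. By Step 3, the probability in the theorem, averaged over $\beta^*=\rho v$ with $v\sim\pi$, is at least $1-(2w)^p-\sqrt{s/m}$, which tends to $1$. Some $v$ attains at least this average. $\square$

## C Proof of Lemmas

### C.1 Proof of Lemma B.1

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. For $\|\beta\|_2^2=1-\sigma^2$, the linear model $Y=X^\top\beta+\epsilon$ has likelihood ratio $g_\beta(y,x)=\varphi_\sigma(y-x^\top\beta)/\varphi_1(y)$ with respect to $\mathbb P_0$.

Take two such vectors and put $t=\langle\beta,\beta'\rangle\in(-1,1)$. The function $\mathbb E_X[\varphi_\sigma(y-X^\top\beta)\varphi_\sigma(y'-X^\top\beta')]$ is the joint density of $(X^\top\beta+\epsilon,\ X^\top\beta'+\epsilon')$, where $\epsilon'$ is an independent copy of $\epsilon$. This pair is standard bivariate normal with correlation $t$. Evaluating its density at $y'=y$ gives

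$$\mathbb E_0[g_\beta g_{\beta'}]=\int\frac{e^{-y^2/(1+t)}}{2\pi\sqrt{1-t^2}}\,\frac{\mathrm dy}{\varphi_1(y)}=\frac1{\sqrt{2\pi(1-t^2)}}\int e^{-\frac{1-t}{1+t}\cdot\frac{y^2}2}\,\mathrm dy=\frac1{1-t}.\tag{C.1}$$

Now $L_v$ is the average of $g_{\omega\rho v}$ over $\omega$, so it is square integrable. The product $\omega\omega'$ of two independent copies of $\omega$ is a sign with mean $\alpha^2$. With $t=\rho^2J$, it follows that

$$K(v,v')=\mathbb E\frac1{1-\omega\omega't}-1=\frac{\alpha^2t+t^2}{1-t^2}.\tag{C.2}$$

Here $0\le t=\sigma^2aJ\le1-\sigma^2$, so the denominator is at least $\sigma^2$. Hence $0\le K\le\alpha^2aJ+\sigma^2a^2J^2$. The lemma follows from $\sigma^2\le1$ and $J\le J^2$. $\square$

### C.2 Proof of Lemma B.2

Since $e^\ell-1=(d/s-s)/s\le m/s$, we have

$$\mathbb E_\pi e^{\ell J}=\Big(1+\frac{e^\ell-1}{m}\Big)^s\le\Big(1+\frac1s\Big)^s\le e.$$

The inequality $x\le e^{x-1}$ gives $(\ell J/k)^k\le e^{\ell J-k}$. The right-hand side has expectation at most $e^{1-k}\le1$. $\square$

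## D Lower Bounds for Deterministic Links

Theorem 3.2 remains true if the supremum in (2.2) is restricted to deterministic links. Fix $n$. For $U\sim N(0,1-\sigma^2)$ and an integer $k\ge1$, define

$$F(u)=\frac{\mathbb E[U^2\,\mathbb 1\{|U|\le|u|\}]}{\mathbb EU^2},\qquad\chi_k(z)=(-1)^{\lfloor2kz\rfloor},\qquad f_{2,k}(u)=u\,\chi_k(F(u)).$$

Then $\mathbb E[Uf_{2,k}(U)]=\mathbb EU^2\int_0^1\chi_k(z)\,\mathrm dz=0$ and $f_{2,k}(u)^2=u^2$. So (2.1) holds, and the null law is unchanged.

For fixed $q$ and $v$, put $U=\rho X^\top v$. Replacing the random link by $f_{2,k}$ changes $\mathbb E_vq$ by

$$\frac{1-\alpha}2\,\mathbb E\Big[\chi_k(F(U))\,\big\{q(U+\epsilon,X)-q(-U+\epsilon,X)\big\}\Big].$$

Since $F(U)$ has a density, this equals $\int_0^1\chi_k(z)G(z)\,\mathrm dz$ for an integrable $G$ that does not depend on $k$. Approximating $G$ by step functions shows that the integral tends to $0$ as $k\to\infty$.

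The tolerance (2.4) is continuous in the mean of the query, so the strict inequality of Step 2 persists for large $k$. For fixed internal randomness, Step 3 involves only finitely many pairs $(q,v)$. By dominated convergence over that randomness, (B.3) holds for the link $f_{2,k}$ up to an error that vanishes as $k\to\infty$. Taking the supremum over $k$ gives $\bar R_n^*(\mathscr A,r)\ge1-(2w)^p$, as before. $\square$
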